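# Balanced Swapping: Tight Error Bounds for Counting on Growing Microdata against QI-Conscious Adversaries

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Anonymization principles assume a weaker adversary than differential privacy, in the hope of obtaining more accurate statistics. This paper determines what that assumption is worth for counting queries on a table that grows by insertions. The adversary knows the algorithm, all quasi-identifier (QI) values, and the multiset of sensitive values, and regards all assignments of those values as equally likely. For each individual, the answers may raise the probability of a correct guess by at most a small constant. This probability is averaged over the possible tables and the algorithm's coins.

For a fixed sensitive domain, every workload, and every error norm, we prove that the optimal error of answering *after every insertion* equals, up to a constant factor, the optimal error of *one* differentially private release with constant $\varepsilon$ and $\delta$. A technique called *balanced swapping* achieves this error with certainty on every table, however long. If the error is smaller by a sufficiently large constant factor, then for suitable QI values 99% of the sensitive values can be reconstructed. For range queries on $n$ individuals with a fixed number $d$ of QI attributes, the optimal root-mean-square error is $\Theta(\log^{d-1}n)$, compared with $\Theta(\log^d n)$ under differential privacy.

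**Keywords:** Privacy, Statistical Database, Data Swapping, Continual Release, Reconstruction

## 1. INTRODUCTION

A statistical database (StatDB) answers aggregate queries about a *microdata* table while hiding the sensitive value of each individual. The task becomes harder when the table keeps growing, because an adversary can compare the answers given at different times.

Consider the patients in Table 1, where *Age* is a QI attribute and *Disease* is sensitive. Exact counts before and after Cal's arrival would reveal his disease. The StatDB could group consecutive patients and release only the diseases of each group. A query on *Age*, however, cuts through many groups, and its error grows with the table.

| Arrival | Age | Disease | Published value | Pool afterwards |
|---|---|---|---|---|
| 1 (Ann) | 31 | flu | withheld | flu |
| 2 (Ben) | 58 | asthma | withheld | flu, asthma |
| 3 (Cal) | 64 | flu | asthma | flu, flu |
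| 4 (Dee) | 27 | asthma | flu | flu, asthma |
| 5 (Eve) | 70 | flu | flu | flu, asthma |

**Table 1: Growing microdata and a run of balanced swapping**

### 1.1 Weak Adversaries vs. Differential Privacy

Xiao and Tao [25] proposed *dynamic anonymization*, which answers unlimited counting queries against a *QI-conscious* adversary, one who knows everybody's identity and QI values. They argue that limiting the adversary is the price of utility. They prove no worst-case error bound, and leave updates as an open problem.

Differential privacy needs no such limit, but its error on a growing table is unbounded. Even for one running count, the largest error over $n$ insertions must be $\Omega(\log^{3/2}n)$ for fixed $\varepsilon$ and small fixed $\delta$ [2]. This raises the question behind the anonymization approach: *how much accuracy does the weaker adversary actually buy?*

We show that it buys exactly one ordered dimension. Time, or any one ordered QI attribute, becomes free. The other attributes cost as much as under differential privacy.

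### 1.2 Balanced Swapping

The StatDB keeps a small hidden *pool* of sensitive values. A newcomer's value is normally exchanged with a random member of the pool, and the value taken out is published. In Table 1, this happens to Cal and Dee.

Uncontrolled exchanges would accumulate error, so some are refused. Publishing asthma for Eve would undercount elderly flu patients a second time, and her exchange is refused.

The difficulty is that refusals depend on earlier secrets, and an adversary observes their effects forever. We therefore add a hidden noise vector to the accumulated error, and refuse exchanges by a rule that keeps this sum *exactly independent* of everything published so far. The noise is never used up, and one sample protects all individuals.

### 1.3 Contributions and Paper Organization

We associate with each workload and norm a number $D$, the *masking radius*. Up to a constant factor, it is the optimal error of one differentially private release with constant parameters (Lemma 2). Our main results hold for a fixed sensitive domain and a fixed small gain in guessing probability.

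- Balanced swapping has error $O(D)$ at all times, even against an adversary who knows a fixed number of sensitive values (Theorem 1).
- For suitable QI values and sufficiently many individuals, error below a small multiple of $D$ permits reconstruction of 99% of the table (Theorem 2).
- For range queries in any fixed dimension $d$, the optimal root-mean-square error is $\Theta(\log^{d-1}n)$. For $d=2$, the optimal maximum error is $\Theta(\log^{3/2}n)$ (Corollary 2).

These results cover insertions but not deletions, and make no claim about running time. They bound each individual's probability of being guessed under the adversary's prior. This is weaker than the guarantee stated in [25], which bounds the confidence for every output. Section 9 gives two extensions, each with a possibly larger error that is still independent of $n$. One tolerates correlations between QI and sensitive values. The other bounds the confidence for every output when the prior is known.

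Section 2 reviews earlier work, and Section 3 gives the definitions. Section 4 states the main theorems, which are proved in Sections 5 to 7. Section 8 treats range queries, Section 9 presents the extensions, and Section 10 concludes.

## 2. RELEVANCE TO PREVIOUS WORK

**Anonymization.** Our adversary combines that of [25] with the random-worlds prior [16] and knowledge of the algorithm. Such knowledge breaks many anonymization methods [24], which motivated transparent algorithms for static tables [26]. Kifer [13] showed how correlations can be exploited. Several frameworks formalize privacy that relies on the adversary's uncertainty [3, 4, 14]. We know of no earlier constant-factor characterization, under such a notion, of the error of arbitrary workloads on growing tables.

**Continual Release.** The tree mechanism [7, 9] maintains differentially private counts with error polylogarithmic in the number of insertions. Matching lower bounds were proved recently [2, 11]. Our error has no dependence on that number, under a weaker privacy notion.

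**Reconstruction and Discrepancy.** Reconstruction attacks originate with Dinur and Nissim [8]. Discrepancy determines their power, and the error of differential privacy, up to polylogarithmic factors [20, 21]. The difference between the two adversaries lies inside those factors, so they must be removed to answer our question. The order $\log^{d-1}n$ already appears as a discrepancy lower bound for boxes [17]. For that application, the main new point is a private StatDB that attains it.

**Techniques.** Our algorithm combines data swapping [22], pool mixes [23], and the Metropolis rule [18]. Random walks that balance vectors online appear in [1, 15], and the walk of [15] preserves a fixed distribution exactly. The independence of the hidden state from past outputs is analogous to Burke's theorem for queues [6]. We also use Mineka's coupling [19] in Lemma 1, the reduction to data-independent noise of [5] in Lemma 2, and Kesten's connection between almost invariant functions and operator norms [12] in Lemma 4.

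## 3. PRELIMINARIES

### 3.1 Workloads and Adversaries

A *cell* is a combination of QI values. There are $N$ cells, and the sensitive domain $S$ has $\sigma\ge2$ values. A *workload* consists of $k$ predicates on cells. Let $a(c)\in\{0,1\}^k$ list the predicates that cell $c$ satisfies. We assume that some $a(c)$ is nonzero.

Individual $t=1,\dots,n$ has a public cell $c_t$ and a sensitive value $x_t$. Write $a_t=a(c_t)$. After the $t$-th insertion, the StatDB estimates, for each $v\in S$, the vector of counts
$$u_t(v)=\sum_{i\le t:\ x_i=v}a_i .$$
The *transcript* consists of all estimates at all times. It therefore covers any number of queries from the workload. A query with an arbitrary sensitive predicate is a sum of at most $\sigma$ of these counts.

Fix a norm $\|\cdot\|$ on $\mathbb R^k$. The *error* at time $t$ is the largest distance, over $v$, between $u_t(v)$ and its estimate. Examples are the maximum norm and the *rms norm*, which is the Euclidean norm divided by $\sqrt k$.

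**Definition 1 (Informed Adversary).** A *$b$-informed adversary* knows the algorithm, all cells, and the transcript. It also knows the values of a fixed set of at most $b$ individuals, and the multiset of the remaining values. These remaining values are assigned to the remaining individuals uniformly at random. The case $b=0$ is the *QI-conscious* adversary. □

Let $f$ be the largest relative frequency in that multiset. Without the transcript, the best guess succeeds with probability $f$.

**Definition 2 (Safety).** A StatDB is *$\eta$-safe* against $b$-informed adversaries if, for every sequence of cells and every such adversary, each unknown value is guessed correctly with probability at most $f+\eta$. □

For example, if $f$ and $\eta$ are at most $1/(2m)$, a linking attack on any individual succeeds with probability at most $1/m$.

A mechanism is *$(\varepsilon,\delta)$-differentially private* [10] if changing one sensitive value turns an output probability $p$ into at most $e^\varepsilon p+\delta$, for every set of outputs.

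### 3.2 Masks

The *radius* of a distribution $\nu$ on $\mathbb Z^k$ is the supremum of the norms in its support. Its *overlap* for cell $c$ is
$$o_c(\nu)=\sum_u\min\{\nu(u),\nu(u+a(c))\}.$$
Thus $1-o_c(\nu)$ is the total variation distance between $\nu$ and its shift by $\pm a(c)$. Below, the *distance* between distributions always means total variation.

**Definition 3 (Mask).** A *$\tau$-mask* is a distribution whose overlaps are all at least $1-\tau$. The *masking radius* $D$ is the smallest radius of a $\frac12$-mask. □

The sum of a uniformly random subset of the vectors $a(c)$ is a $\frac12$-mask, so $D$ is finite. A positive overlap also forces $\|a(c)\|\le2D$.

**Lemma 1.** *If $\nu$ has radius at most $R$ and all overlaps at least $\omega>0$, then for every $\tau\in(0,1)$ there is a $\tau$-mask of radius at most $24R/(\omega\tau)$.*

*Proof.* Let $J=\lceil\log_2(2/\tau)\rceil$. For $0\le j<J$, let $W_j$ be the sum of $\lceil2(J-j)/\omega\rceil$ samples from $\nu$, all samples being independent. Put $W=\sum_j2^jW_j$. Then
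$$\|W\|\le\frac{3R}{\omega}\sum_{j<J}2^j(J-j)\le\frac{6R\,2^J}{\omega}\le\frac{24R}{\omega\tau}.$$

Fix $a=a(c)$, and let $m(u)=\min\{\nu(u),\nu(u+a)\}$. We have $\nu(u)\ge\frac12(m(u)+m(u-a))$. Hence a sample from $\nu$ can be generated so that, with probability at least $\omega$, it has the form $u+\xi a$ for an independent fair bit $\xi$. We then say that it *contains a coin*.

The probability that no sample in $W_j$ contains a coin is at most $4^{-(J-j)}$. Let $j^*$ be the first such level, or $J$ if there is none. Condition on everything except one coin from each level below $j^*$. Then $W$ is uniform on a progression with $2^{j^*}$ terms and step $a$. So the distance between $W$ and $W+a$ is at most
$$\mathbb E\,2^{-j^*}\le2^{-J}+\sum_{j<J}2^{-j}4^{-(J-j)}\le2^{1-J}\le\tau.\qquad□$$

In particular, there is always a $\tau$-mask of radius at most $48D/\tau$.

**Lemma 2.** *Fix $\varepsilon\ge0$ and $\delta\in(0,1)$. The counts at one time can be released with $(\varepsilon,\delta)$-differential privacy and error at most $96D/\delta$. Conversely, every such mechanism has expected error $\Omega(D)$ on some table with one individual per cell. The hidden constant depends only on $\varepsilon$ and $\delta$.*

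*Proof.* For the first claim, add an independent sample of a $(\delta/2)$-mask to each count vector. Changing one value shifts two of these vectors by $\pm a(c)$.

For the converse, suppose that the expected error is always at most $\Delta$. Choose $h\in\{0,1\}^N$ uniformly. Give the individual in cell $c$ the value $v$ if $h_c=1$, and another fixed value otherwise. Round the estimate for $v$ to a nearest integer vector, and subtract the true counts. The result $W$ satisfies $\mathbb E\|W\|\le2\Delta$.

The distributions $P,Q$ of the rounded estimate on neighboring tables satisfy
$$\sum\min\{P,Q\}\ge e^{-\varepsilon}\sum\min\{P,e^\varepsilon Q\}\ge g,\qquad g=e^{-\varepsilon}(1-\delta).$$
Pairing the vectors $h$ that differ only at $c$ shows that every overlap of $W$ is at least $g/2$. Conditioning on $\|W\|\le16\Delta/g$ removes mass at most $g/8$, and leaves overlaps of at least $g/4$. Lemma 1 now gives $D=O(\Delta/g^2)$. □

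## 4. PRIVACY PRESERVING STAT. DB. ON GROWING MICRODATA

The following results hold for every workload and norm.

**Theorem 1.** *For every $\eta\in(0,1)$ and integer $b\ge0$, there is a StatDB that is $\eta$-safe against $b$-informed adversaries and has error*
$$O\!\left(\Big(\frac{b+1}{\eta}+\frac1{\eta^2}\Big)D\right)$$
*with certainty, on every table and after every insertion. The hidden constant is absolute. The StatDB needs to know neither $n$ nor the multiset of sensitive values.*

For the maximum norm, the StatDB can therefore return intervals that always contain the true counts, as in [25].

**Theorem 2.** *There is a constant $\kappa>0$, depending only on $\sigma$, with the following property. Let $V$ be the number of integer vectors of norm at most $D$. For every $n\ge50\sigma(1+\log_2V)$, there are cells $c_1,\dots,c_n$ and an attack that uses only the cells and the transcript. Against any StatDB whose expected error, averaged over the $n$ times, is at most $\kappa D$, the attack recovers at least 99% of the sensitive values with probability at least $0.99$.*

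Here the values may be fixed or drawn from any prior, and the StatDB may see the whole table in advance.

**Corollary 1.** *Fix $\sigma$, $b$, $\eta\in(0,1/4]$, $\varepsilon\ge0$, and $\delta\in(0,1)$. The optimal worst-case expected error of an $\eta$-safe StatDB, over all tables and times, is $\Theta(D)$. So is the optimal error of a single $(\varepsilon,\delta)$-differentially private release.*

*Proof.* Use Theorem 1 and Lemma 2. For the remaining lower bound, take a multiset with $f\le2/3$. Error at most $\kappa D$ would let the attack guess some individual's value with probability at least $0.98>f+\eta$. □

## 5. THE BALANCING TECHNIQUE

A *state* is a pair $(X,w)$, where $X$ is an array of sensitive values and $w$ is a noise vector. Let $\mu$ be a fixed distribution of noise vectors.

**Definition 4 (Balanced Step).** Propose a new array $X'$, using $X$ and fresh coins. Let $s=s(X,X')$ be a shift satisfying $s(X',X)=-s(X,X')$. A *balanced step* moves to $(X',w+s)$ with probability
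$$\min\{1,\ \mu(w+s)/\mu(w)\},$$
and otherwise keeps the state. The corresponding *ideal step* always moves to $X'$, and draws a fresh $w$ from $\mu$. □

Ideal steps are used only in the analysis.

**Lemma 3.** *Suppose that $w$ has distribution $\mu$ and is independent of $X$.*

1. *If $(X,X')$ and $(X',X)$ have the same distribution, a balanced step preserves the distribution of the state.*
2. *Suppose that every possible shift moves $\mu$ by distance at most $\gamma$. Then the triple consisting of $X$, the proposal coins, and the new state has distance at most $\gamma$ from the same triple under the ideal step.*

*Proof.* The probability of an accepted move from $(X,w)$ to $(X',w+s)$ is
$$\Pr[X,X']\cdot\min\{\mu(w),\mu(w+s)\}.$$
Under the hypothesis of Part 1, the reverse move has the same probability. This proves Part 1.

For Part 2, condition on $X$ and the proposal coins. The balanced step accepts and ends with noise $u$ with probability $\min\{\mu(u-s),\mu(u)\}$. This is at most the ideal probability $\mu(u)$, and its sum over $u$ is at least $1-\gamma$. □

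## 6. SWAPPING-BASED STAT. DB.

### 6.1 Algorithm

Set
$$B=\lceil4b/\eta+16/\eta^2\rceil,\qquad\tau=\eta/(8b+4).$$
Take a $\tau$-mask $\nu$ of radius at most $48D/\tau$. The noise $w$ has one block $w_v$ for each $v\in S$. Under $\mu$, the blocks are independent samples from $\nu$. Let $e_t(v)$ be the vector with $a_t$ in block $v$ and zeros elsewhere.

```
Algorithm Swap
1. draw w from μ
2. for t = 1, 2, ...
3.    X[t] = x_t
4.    if t > B
5.       choose j uniformly from {1, ..., B}
6.       s = e_t(X[t]) - e_t(X[j])
7.       with probability min{1, μ(w+s)/μ(w)},
            exchange X[t] and X[j], and set w = w + s
8.       publish the row (c_t, X[t])
9.    answer all queries exactly on the published rows
```
**Figure 1: The *Swap* algorithm**

Positions $1,\dots,B$ form the pool, and Lines 5 to 7 are a balanced step. Each shift changes at most two blocks, so Lemma 3 applies with $\gamma=2\tau$.

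### 6.2 Proof of Theorem 1

**Accuracy.** Whenever a published row differs from the true row, the difference of their contributions is added to $w$. Hence the true counts minus the estimates equal the current $w$, minus the initial $w$, plus the contributions of at most $B$ withheld individuals. The noise never leaves the support of $\mu$. So the error is at most $96D/\tau+2BD$ on every execution.

**Safety for $t>B$.** Regard all $n$ values as present in $X$ from the start. Published entries never change. The entire transcript can therefore be generated from the state just after step $t$, by reading off the published entries and continuing the algorithm. It suffices to bound the probability of guessing $x_t$ from this state.

Fix the choices of $j$ in all steps before $t$. Mark the positions that hold known values. We define a hybrid execution in which a step before $t$ is ideal if it involves a marked position, and balanced otherwise. Marks move with their values. Step $t$ is also ideal.

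The positions of the marks are determined by the fixed choices. Each mark takes part in at most two steps, when it enters the pool and when it leaves. So there are at most $2b+1$ ideal steps.

Before each step of the hybrid, the following invariant holds:

> The unmarked positions hold a uniformly random arrangement of the unknown values, and $w$ is an independent sample from $\mu$.

It holds initially, and ideal steps preserve it. Every other step proposes to exchange two unmarked positions, and preserves it by Lemma 3(1).

Now apply Lemma 3(2) to the hybrid's state at each ideal step. Applying the same step to two distributions cannot increase their distance. Also, $X[t]=x_t$ until step $t$. By the triangle inequality, the real and hybrid distributions of the pair ($x_t$, state after step $t$) have distance at most
$$(2b+1)\cdot2\tau=\eta/2.$$

It remains to analyze the hybrid. Let $F$ be the set of unmarked pool positions before step $t$, so that $|F|\ge B-b\ge16/\eta^2$. The position $j$ chosen in step $t$ lies outside $F$ with probability at most $b/B\le\eta/4$.

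For every $j\in F$, the new state has the same distribution. Given that $j\in F$, the position $j$ is thus uniform on $F$ and independent of that state. Since $x_t$ is now stored at $j$, a guess succeeds with probability at most $\mathbb E\max_v\hat p_v$, where $\hat p_v$ is the relative frequency of $v$ on $F$.

The entries on $F$ are a sample without replacement from the unknown multiset. If $p_v$ is the relative frequency of $v$ in that multiset, then $\operatorname{Var}\hat p_v\le p_v/|F|$. Therefore
$$\mathbb E\max_v\hat p_v\le f+\Big(\sum_v\operatorname{Var}\hat p_v\Big)^{1/2}\le f+|F|^{-1/2}\le f+\eta/4.\tag{1}$$
Adding the three terms gives a success probability of at most $f+\eta$.

**Safety for $t\le B$.** If $n\le B$, nothing is published. Otherwise, the distribution of the transcript is unchanged when the initial pool is permuted, because pool positions are chosen uniformly. Even given the multiset of unknown values in that pool, $x_t$ is a uniformly random member of it. Inequality (1) applies again. □

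## 7. A MATCHING ATTACK

The idea is that, when no small mask exists, a random sequence of cells forces the counts of any two very different tables apart. Set
$$\beta=\frac1{50\sigma},\qquad\theta=\Big(\frac{\beta}{32e}\Big)^2,\qquad R=\frac{\theta^2D}{100},\qquad K=\{u\in\mathbb Z^k:\|u\|\le R\}.$$
Given cells $c_1,\dots,c_n$ and a pattern $z\in\{-1,0,1\}^n$, put $s_t=\sum_{i\le t}z_ia_i$. Call step $t$ *confined* if $z_t\ne0$ and both $s_{t-1}$ and $s_t$ lie in $K$.

**Lemma 4.** *If $\beta n\ge1+\log_2|K|$, there is a sequence of cells for which every pattern with $r\ge\beta n$ nonzero entries has fewer than $r/2$ confined steps.*

*Proof.* For a distribution $\nu$ on $K$, define
$$\phi_c(\nu)=\sum_u\sqrt{\nu(u)\,\nu(u+a(c))}.$$
The Cauchy–Schwarz inequality gives $\phi_c(\nu)^2\le2o_c(\nu)$. If some $\nu$ had $\phi_c(\nu)\ge\theta$ for all $c$, Lemma 1 would give a $\frac12$-mask of radius at most $96R/\theta^2<D$. This is impossible.

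Each $\phi_c$ is continuous and concave. By the minimax theorem, there is a distribution $\lambda$ on cells such that
$$\sum_c\lambda_c\phi_c(\nu)\le\theta\quad\text{for every distribution }\nu\text{ on }K.\tag{2}$$

On $\ell_2(\mathbb Z^k)$, define $(Mh)(u)=\sum_c\lambda_ch(u-a(c))$, and let $\Pi$ be the restriction to $K$. The operator $M$ has norm at most 1. By (2), $\langle h,Mh\rangle\le\theta\langle h,h\rangle$ for every nonnegative $h$ supported on $K$. For nonnegative unit vectors $g,h$ supported on $K$, it follows that
$$\langle g,Mh\rangle\le\langle g+h,M(g+h)\rangle\le4\theta.$$
As its entries are nonnegative, $\Pi M\Pi$ has norm at most $4\theta$. So does its adjoint.

Draw the cells independently from $\lambda$. Fix a pattern $z$ with $r$ nonzero entries, and a set $G$ of $\lceil r/2\rceil$ of their indices. Consider the distribution of $s_t$, restricted to the event that all steps of $G$ up to $t$ are confined. It starts as the unit mass at zero. Each step outside $G$ applies the identity, $M$, or $M^*$. Each step in $G$ applies $\Pi M\Pi$ or its adjoint.

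After the last step of $G$, this vector is supported on $K$ and has Euclidean norm at most $(4\theta)^{r/2}$. All steps of $G$ are therefore confined with probability at most $\sqrt{|K|}\,(4\theta)^{r/2}$.

For $r\ge\beta n$, there are at most $\binom nr4^r\le(4e/\beta)^r$ pairs $(z,G)$. The total failure probability is at most
$$\sqrt{|K|}\sum_{r\ge\beta n}\Big(\frac{8e\sqrt\theta}{\beta}\Big)^r=\sqrt{|K|}\sum_{r\ge\beta n}4^{-r}<1.\qquad□$$

*Proof of Theorem 2.* Use the cells of Lemma 4, and let $\kappa=\beta\theta^2/160000$. Call a table *consistent* if the transcript has error at most $R/2$ for it at all but $\beta n/8$ times. By Markov's inequality, applied twice, the true table is inconsistent with probability at most $16\kappa D/(\beta R)=0.01$. The attack outputs any consistent table $\hat x$, if one exists.

Suppose that the true table is consistent. For $v\in S$, let $z_t=\mathbf 1[x_t=v]-\mathbf 1[\hat x_t=v]$. By the triangle inequality, $s_t\in K$ at all but $\beta n/4$ times. So at most $\beta n/2$ nonzero steps are unconfined. If $z$ had $r\ge\beta n$ nonzero entries, at least $r/2$ would be confined, contradicting Lemma 4.

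Each disagreement between the two tables is counted for two values of $v$. Hence there are fewer than $\sigma\beta n/2=n/100$ disagreements. □

## 8. RANGE QUERIES

We now consider the query class of [25]. A *corner predicate* on $\{1,\dots,L\}^g$ puts an upper bound on each of the $g$ coordinates. Every range count is a signed sum of at most $2^g$ corner counts.

**Lemma 5.** *Fix $g\ge1$, and let the workload consist of all corner predicates. In the rms norm, $D=\Theta(\log^gL)$. In the maximum norm, $D=O(\log^{g+1/2}L)$, and this is tight for $g=1$.*

*Proof.* Each cell lies in $O(\log^gL)$ dyadic boxes, and each corner is a disjoint union of $O(\log^gL)$ of them. Adding Gaussian noise of variance $O(\log^gL)$ to every box count is differentially private with constant parameters [10]. Each corner then has Gaussian error of standard deviation $O(\log^gL)$. The expected maximum is larger by a factor $O(\sqrt{\log L})$. Both upper bounds follow from Lemma 2.

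For the rms lower bound, let $W$ be a sample from a $\frac12$-mask of radius $D$. For each $c$, it contains a coin with probability at least $1/2$. Thus $\mathbb E\langle y,W\rangle^2\ge\langle y,a(c)\rangle^2/8$ for every vector $y$.

Let $P\Sigma Q^{\mathsf T}$ be a singular value decomposition of the $N\times N$ matrix with columns $a(c)$. Let $y_c$ be the columns of the orthogonal matrix $PQ^{\mathsf T}$. Then
$$\operatorname{tr}\Sigma=\sum_c\langle y_c,a(c)\rangle\le\Big(8N\sum_c\mathbb E\langle y_c,W\rangle^2\Big)^{1/2}\le\sqrt8\,ND.$$
The matrix is the $g$-th tensor power of the $L\times L$ prefix-sum matrix, whose $j$-th singular value is $1/\big(2\sin\frac{(2j-1)\pi}{4L+2}\big)\ge L/(\pi j)$. Hence $\operatorname{tr}\Sigma\ge N(\ln L/\pi)^g$.

Finally, Bairaktari, Dahl, and Larsen [2] prove that releasing all prefix sums of $L$ bits requires expected maximum error $\Omega(\log^{3/2}L)$, for fixed $\varepsilon\in(0,1)$ and sufficiently small fixed $\delta>0$. Together with Lemma 2, this gives tightness for $g=1$. □

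**Corollary 2.** *Fix $d$, $\sigma$, $b$, and $\eta\in(0,1/4]$. Consider tables with $n$ individuals and $d$ QI attributes, each with domain $\{1,\dots,n\}$. The optimal worst-case error of an $\eta$-safe StatDB over all corner queries is:*

- *$\Theta(\log^{d-1}n)$ in the rms norm;*
- *$\Theta(1)$ for $d=1$, and $\Theta(\log^{3/2}n)$ for $d=2$, in the maximum norm.*

*The upper bounds hold with certainty, and the lower bounds hold for expected error. Under differential privacy with fixed $\varepsilon$ and $\delta\in(0,1)$, the optimal rms error is $\Theta(\log^dn)$.*

*Proof.* For the upper bounds, insert the individuals in order of their last attribute, breaking ties publicly. Apply Theorem 1 to the corners of the other $d-1$ attributes. For $d=1$, this workload is a single count and $D=1$.

For the lower bounds, put $L=\lfloor n^{1/d}\rfloor$, and apply Theorem 2 to the corners of $\{1,\dots,L\}^{d-1}$. Its hypothesis holds for large $n$, because $\log V=O(L^{d-1}\log n)=o(n)$. Use the arrival time as the last attribute, and place each other coordinate $i$ at $(i-1)\lfloor n/L\rfloor+1$.

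Each coarse corner then has $\lfloor n/L\rfloor^{d-1}$ equivalent fine corners. Together these make up a constant fraction of all corners. Averaging their estimates gives a transcript whose time-averaged error is at most a constant, depending on $d$ and $\sigma$, times the original error. The lower bounds follow as in Corollary 1.

For differential privacy, apply Lemmas 2 and 5 with $g=d$. For the lower bound, use the same embedding in all $d$ coordinates, and fix the values of the surplus individuals. □

## 9. STRONGER PRIVACY REQUIREMENTS

### 9.1 Adversaries Who Know Correlations

Definition 1 treats all individuals alike, whereas a real adversary may know that some diseases are more common at certain ages.

**Theorem 3.** *Suppose that the sensitive values are independent, and that all individuals in cell $c$ have the same distribution $p_c$. These distributions are known to the adversary but not to the StatDB. For every $\eta\in(0,1)$, there is a StatDB with error $O(\eta^{-3}\log^2(2N/\eta)\,D)$ on every table and at all times. Each individual in cell $c$ is guessed with probability at most $\max_vp_c(v)+\eta$.*

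*Proof.* Let $B=\lceil16/\eta^2\rceil$. The first $B$ individuals of each cell are its *founders*, and their positions form its pool. Number all founders in order of arrival, and build a dyadic tree on these numbers with $J=1+\lceil\log_2(BN)\rceil$ levels. Put $\tau=\eta/(4BJ)$.

For each dyadic interval $I$, draw a noise vector $w_I$ whose blocks are independent samples from a $\tau$-mask. Once all founders in $I$ have arrived, release
$$Z_I=w_I+\sum_{\text{founders }i\text{ in }I}e_i(X[i]).$$

We use two kinds of balanced steps. When a pool becomes full, propose a uniformly random permutation of it. When a non-founder $t$ arrives, propose to exchange $X[t]$ with a random entry of its cell's pool, and then publish $X[t]$. In both cases, the shift is the one that leaves every $Z_I$ unchanged. It moves the joint noise distribution by distance at most $2BJ\tau=\eta/2$.

The estimates are the counts of the published rows, plus at most $J$ vectors $Z_I$ that cover the founders so far. Values move only within cells, so the error is at most $48JD/\tau$, as claimed.

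By Lemma 3(1), the array and the noise always remain independent, with their original distributions. Moreover, the transcript so far is a function of the current state, because each $Z_I$ is conserved.

Suppose that the victim's pool eventually fills. Replace the first step that involves the victim's position by an ideal step, at a cost of $\eta/2$. The victim's value then occupies a uniformly random pool position, independent of the new state. As in (1), it is guessed with probability at most $\max_vp_c(v)+\eta/4$.

If the pool never fills, the victim's value never moves. It is independent of the rest of the final state, and the transcript, as a function of that state, depends on it only through $J$ vectors $Z_I$. The conditional distributions of the transcript for different values are therefore within distance $2J\tau\le\eta$. □

### 9.2 A Guarantee for Every Transcript

If the StatDB knows the prior, it can dispense with the pool.

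**Theorem 4.** *Suppose that the values $x_t$ are independent, with distributions $p_t$ known to the StatDB. Let $\mu$ be any noise distribution on $(\mathbb Z^k)^S$. There is a StatDB with the following properties under this prior.*

1. *At every time, its error vector is the difference of two vectors that each have distribution $\mu$.*
2. *For each $t$, the whole transcript can be simulated from the single release $e_t(x_t)+W$, where $W$ is an independent sample from $\mu$. The simulation has the correct joint distribution with $x_t$.*

*In particular, if each shift $e_t(v)-e_t(v')$ changes $\mu$ pointwise by a factor of at most $e^\varepsilon$, then $\Pr[x_t=v\mid\text{transcript}]\le e^\varepsilon p_t(v)$ for every individual and every possible transcript.*

*Proof.* Draw $w$ from $\mu$. At step $t$, compute $z=w+e_t(x_t)$. Publish a value $y_t$ drawn with probability proportional to $p_t(y)\,\mu(z-e_t(y))$, and set $w=z-e_t(y_t)$. Answer queries on the published rows.

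Suppose inductively that, before the step, $w$ has distribution $\mu$ and is independent of the earlier outputs. The step resamples the pair $(x_t,w)$ from its conditional distribution given $z$. So the new pair $(y_t,w)$ has the same product distribution, and is still independent of the earlier outputs. This continues the induction. The error vector is the current $w$ minus the initial $w$, which proves Part 1.

The outputs before step $t$ are independent of $(x_t,z)$. All other outputs are generated from $z$, later values, and fresh coins. This proves Part 2, and the last claim follows from Bayes' rule. □

With Laplace-type noise and $\max_vp_t(v)\le e^{-\varepsilon}/m$, the adversary's confidence never exceeds $1/m$. The expected error under the prior stays bounded, regardless of the number of insertions.

## 10. CONCLUSIONS AND FUTURE WORK

For a fixed sensitive domain and constant privacy parameters, we have determined the optimal error of counting on an insert-only table against a QI-conscious adversary. Up to a constant factor, it is the error of one differentially private release. For range queries, the rms error is that of differential privacy with one attribute fewer.

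Several questions remain. Deletions require a new idea, since a departing value has already influenced the transcript. We do not know whether error $O(D)$ is compatible with a confidence bound for every transcript, or whether the dependence on $b$ in Theorem 1 can be made logarithmic. It would also be useful to construct near-optimal masks efficiently for arbitrary workloads.
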